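# The Critical Sampling Ratio for Zero-stealthy Attacks on Sampled-data Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear plant driven through a zero-order hold can be attacked without any trace in its sampled output when the sensor is slow relative to the actuator. In this paper, we determine how fast the sensor has to be. For an observable plant with independent inputs, let $R^*$ be the smallest ratio between the dimension of the output space excited by an input subspace and the dimension of that subspace. If the average sensing period exceeds $R^*$ actuation periods, an adversary who knows the timing has a zero-stealthy disruptive attack. Below $R^*$, an arbitrarily small change of the sampler excludes both zero-stealthy and zero-dynamics attacks, in two settings. For every such plant, uniform sampling behind a scalar filter close to the identity suffices at all real ratios outside a locally finite set. For nonresonant poles, which is a generic condition, and actuation periods outside a locally finite set, random jitter alone suffices, even if the adversary knows it in advance. At rational ratios, periodic versions of these defenses also bound the inter-sample output by the sampled one. Examples show that neither the exceptional ratios nor the hypothesis on the poles can simply be dropped.

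## I. Introduction

In most cyber-physical systems, a continuous-time process is monitored by a digital device. An anomaly detector in such a system sees only samples, so its power is limited by the sampling scheme. In purely continuous-time or discrete-time models, undetectable actuator attacks are described by the zero dynamics of the plant [1], [2]. Sampled-data systems have further vulnerabilities, which are surveyed in [3].

One of them was found by Kim, Park, Shim, and Eun [4]. Consider a plant with $p$ inputs held for $T_a$ seconds and $q$ outputs sampled every $T_s$ seconds. If $R=T_s/T_a$ is rational and exceeds $q/p$, and two further subspace conditions hold, they construct an attack that makes the state arbitrarily large and leaves every sample unchanged. They leave open the case of real $R$ and the design of a defense, for which they suggest additional random sampling. Behind both questions is a more basic one: what is the lowest sensing rate at which a given plant can be protected?

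Partial answers are available. Naghnaeian, Hirzallah, and Voulgaris [5] remove the harmful zeros by oversampling with an integer factor large enough to observe the whole state within one hold period. For a plant of order $n$, the factor $n+1$ suffices. Generic tall discrete-time multirate systems have no finite nonzero zeros [6]. Generalized holds and samplers have been used to relocate zeros [3], and jitter has been used to restore observability [7]. In sampling theory, sharp sufficient conditions are known for classes of scalar spline spaces [8] and rational windows [9], and necessary density conditions are known for multiband multivariable channels [10]. To our knowledge, the critical rate of a given multivariable plant has not been identified.

In this paper, we show that it is $1/(R^*T_a)$, where

$$
R^*:=\min_{\{0\}\ne U\subset\mathbb R^p}\frac{\dim \mathcal GU}{\dim U},\qquad \mathcal G:=\operatorname{span}\{CA^iB: i\ge0\}, \tag{1}
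$$

and $U$ ranges over subspaces. We have $1/p\le R^*\le q/p$, and the second inequality can be strict. For an observable plant with independent inputs, we prove the following.

- Below the critical rate, no choice of sensing times and no finite-memory or stable rational scalar prefilter prevents a zero-stealthy disruptive attack.
- For every $R<R^*$ outside a locally finite set, uniform sampling is secure behind a suitable scalar filter arbitrarily close to the identity.
- If $A$ is nonresonant and $T_a$ lies outside a locally finite set, no filter is needed. Arbitrarily small jitter almost surely secures every $R<R^*$.

The first statement is a dimension count that refines the idea of [4]. The two converses are the main contribution. The first converse uses the theory of noncommutative rank [11]–[13], in which subspaces with a small image $\mathcal GU$ are the basic obstruction. The second combines a generic-rank formula from decentralized control [14] with an estimate that divides each hold period between neighboring samples. We also show that, for almost every plant with $n\ge p+q-1$, the count $R>q/p$ is exact for the unmodified sampler of [4].

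Section II formulates the problem. Section III derives the critical ratio, Section IV gives examples, and Section V lists the remaining questions.

*Notation:* For a matrix space $\mathcal S$ and a subspace $U$, $\mathcal SU$ is the span of all $Su$ with $S\in\mathcal S$ and $u\in U$. A subset of an open interval is *locally finite* if it has finitely many points in each compact subinterval. *Generic* means outside the zero set of a nonzero polynomial. We write $\partial=d/dt$, and $\dot x$ is the right derivative.

## II. Problem Formulation

As in [4], we study the difference between the attacked plant and the attack-free plant under the same control input:

$$
\dot x=Ax+Ba,\qquad y=Cx,\qquad a(t)=a_k\ \text{ for } kT_a\le t<(k+1)T_a, \tag{2}
$$

where $x\in\mathbb R^n$, $a\in\mathbb R^p$, and $y\in\mathbb R^q$. A *trajectory* is any solution on $\mathbb R$, with no growth restriction. It is *from rest* if $x$ and $a$ vanish for $t<0$.

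**Assumption 1.** The pair $(C,A)$ is observable and $B$ has full column rank. □

This assumption is in force throughout. It implies $\mathcal Gu\ne\{0\}$ for $u\ne0$.

A *sampler* consists of increasing times $t_j$, $j\in\mathbb Z$, tending to $\pm\infty$, and a scalar kernel $w$. It produces

$$
\bar y[j]=y(t_j)+\int_0^\infty w(\tau)y(t_j-\tau)\,d\tau. \tag{3}
$$

The kernel is integrable and has bounded support. When only trajectories from rest are concerned, we also allow a *rational kernel*, that is, the impulse response of a stable strictly proper rational function. The sampler is

- *ideal* if $w=0$;
- *uniform* if $t_j=jT_s+\Delta$, in which case $R:=T_s/T_a$;
- *periodic* if the set $\{t_j\}$ is invariant under translation by a positive integer multiple of $T_a$.

The adversary knows the plant and the entire sampler.

**Definition 1.** A nonzero attack from rest is *zero-stealthy* if $\bar y[j]=0$ for all $j$. □

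No sampler can see the equilibria in

$$
\mathcal E:=\{(x,a):Ax+Ba=0,\ Cx=0\}.
$$

Conversely, if $y\equiv0$ on an interval where $a$ is constant, observability gives $\dot x=0$, so $(x,a)\in\mathcal E$ there. We ask that nothing else be hidden.

**Definition 2.** A sampler is *secure* if there is $L$ such that, for every trajectory and every $t$,

$$
\bar y[j]=0\ \text{ whenever }|t_j-t|\le L\quad\Longrightarrow\quad (x(t),a(t))\in\mathcal E .\qquad\square
$$

Security excludes zero-stealthy attacks. Since the initial state is arbitrary, it also excludes all nonconstant zero dynamics. For periodic samplers, it covers detectors with a positive threshold as well.

**Lemma 1.** For a secure periodic sampler, there are $\gamma$ and $L_0$ such that every trajectory satisfies

$$
\|y(t)\|+\|\dot x(t)\|\le\gamma\max_{|t_j-t|\le L_0}\|\bar y[j]\|\qquad\text{for all }t. \tag{4}
$$

*Proof:* By Definition 2, the class of $(x(kT_a),a_k)$ modulo $\mathcal E$ is a linear function of the samples within distance $L$ of $kT_a$. By periodicity, finitely many such functions serve for all $k$. On the $k$th hold interval, $(y,\dot x)$ is a bounded linear function of this class. ■

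## III. Derivation of the Critical Ratio

Rescaling time does not change $R^*$. We therefore take $T_a=1$ in the derivations, except in Lemma 5. Put $\delta_k:=a_k-a_{k-1}$. Let $h(t):=\int_0^tCe^{A\tau}B\,d\tau$ for $t\ge0$, and $h(t):=0$ for $t<0$. The space $\mathcal G$ is spanned by the values of $h$ on $(0,1)$, and also by the values of $G(s)=C(sI-A)^{-1}B$ at real $s$.

### A. Attack Below the Critical Rate

**Proposition 1.** Consider any sampler, possibly with a rational kernel, such that

$$
\liminf_{T\to\infty}\frac{\#\{j:0\le t_j\le T\}}{T}<\frac1{R^*T_a}. \tag{5}
$$

There are integers $0=k_0<k_1<\cdots$ with the following property. For any thresholds $H_m$, some zero-stealthy attack makes both $\|x\|$ and $\|y\|$ exceed $H_m$ somewhere in $[k_{m-1}T_a,k_mT_a]$, for every $m\ge1$. For a uniform sampler with any real $R>R^*$, the $k_m$ can be equally spaced.

*Proof:* Let $w$ be supported in $[0,\ell]$, and let $U$ attain (1). Given $k\ge0$, condition (5) provides an integer $N\ge1$ such that

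$$
N\dim U>n+\dim\mathcal GU\cdot\#\{j:k<t_j<k+N+\ell\}.
$$

For a uniform sampler, $N$ can be chosen independently of $k$.

Take $a_k,\dots,a_{k+N-1}\in U$ and set the other inputs to zero. The output lies in $\mathcal GU$, and so do the samples, because $w$ is scalar. By the inequality, some nonzero choice gives $x(k+N)=0$ and annihilates all samples in $(k,k+N+\ell)$. The other samples vanish automatically. The output is not identically zero on the first active hold interval, since $\dot x\ne0$ at its start.

Place such attacks on consecutive intervals, scale each one as required, and add them. For a rational kernel, use the same argument with $\ell=0$, with the filter state appended to $x$, and with $n$ increased accordingly. ■

### B. Defense by a Scalar Prefilter

We use the following theorem on noncommutative rank [11, Theorem 1.5]; see also [12], [13].

> If a space $\mathcal S$ of real square matrices satisfies $\dim\mathcal SV\ge\dim V$ for every subspace $V$, then some square block matrix with all blocks in $\mathcal S$ is invertible.

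**Lemma 2.** There are positive integers $\alpha,\beta$ with $\beta/\alpha=R^*$, and a matrix $X^0$ of full column rank with $\alpha$ block rows and $\beta$ block columns, all of whose blocks lie in $\mathcal G$.

*Proof:* Write $R^*=\beta_0/\alpha_0$. The $\alpha_0\times\beta_0$ block matrices over $\mathcal G$ have at least as many rows as columns, since $R^*\le q/p$. Append arbitrary columns to obtain a space $\mathcal S$ of square matrices.

If a subspace $V$ contains a vector with a nonzero appended coordinate, then $\mathcal SV$ is the whole space. Otherwise, let $U$ be the sum of the $\beta_0$ block projections of $V$. Then $\mathcal SV=(\mathcal GU)^{\alpha_0}$, and

$$
\dim\mathcal SV\ge\alpha_0R^*\dim U=\beta_0\dim U\ge\dim V.
$$

Apply the quoted theorem and delete the appended columns. ■

We now realize such block matrices with one scalar filter. Let

$$
\chi(s):=s\det(sI-A),\qquad P(s):=C\operatorname{adj}(sI-A)B=\sum_{i=0}^{n-1}P_is^i.
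$$

The matrices $P_i$ span $\mathcal G$, and $\chi(\partial)y=P(\partial)\partial a$ in the sense of distributions. Take $w=\chi(\partial)\psi$, where $\psi$ is smooth and supported in $[0,2\beta]$. Then (3) becomes

$$
\bar y[j]=y(t_j)+\sum_{k:\,0<t_j-k<2\beta}X_{jk}\delta_k, \tag{6}
$$

$$
X_{jk}=\sum_{i=0}^{n-1}\psi^{(i)}(t_j-k)P_i. \tag{7}
$$

At finitely many distinct lags $t_j-k$, the matrices (7) can be prescribed independently in $\mathcal G$. We therefore first regard the $X_{jk}$ as free parameters.

Fix $R_0<R^*$. By repeating $X^0$ along a block diagonal, we may assume that $\alpha\ge n+1$ and $\beta\ge(\alpha+1)R_0$. Define the clusters $I_m:=[m\beta,(m+1)\beta)$ and the constants

$$
K:=n+2\beta p,\qquad M:=4K+5.
$$

Call $R$ *nonpathological* if distinct roots $\lambda$ of $\chi$ give distinct values $e^{\lambda R}$.

**Lemma 3.** Let $t_j=jR+\Delta$, where $R\le R_0$ is nonpathological. For generic $X_{jk}\in\mathcal G$, every trajectory whose samples (6) vanish in $I_1\cup\dots\cup I_M$ lies in $\mathcal E$ on $I_{3K+3}$.

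*Proof:* Each cluster contains at least $\alpha+1$ samples. Call the first $\alpha$ its *main* samples and the next one its *spare* sample. The samples in question are linear functions of $x(-\beta)$, $a_{-\beta}$, and the $\delta_k$ with $-\beta<k<(M+1)\beta$. We identify a trajectory with these parameters.

*Step 1: Main samples.* For $0\le m\le m'<M$, consider the matrix with blocks $h(t_j-k)+X_{jk}$, where $k\in I_m\cup\dots\cup I_{m'}$ and $t_j$ runs over the main samples of $I_{m+1},\dots,I_{m'+1}$. Here $X_{jk}=0$ for lags outside $(0,2\beta)$.

All lags from an actuation time in $I_i$ to a sample in $I_{i+1}$ lie in $(0,2\beta)$. We may thus put $sX^0$ in each of these positions and set the other $X_{jk}$ to zero. For large $s$, the matrix has full column rank. Hence all these matrices have full column rank generically.

Let $V_0$ be the kernel of all the main samples. Apart from the increments in $I_0,\dots,I_{M-1}$, there are exactly $K$ scalar parameters. Therefore $\dim V_0\le K$.

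*Step 2: Spare samples.* For $1\le m\le M$, let $V_m$ be the subspace of $V_{m-1}$ on which the spare sample of $I_m$ vanishes. Generically, the matrices defining all the $V_m$ have their maximal ranks.

Suppose that $V_m=V_{m-1}$, and let $j$ be the index of this spare sample. Its coefficients $X_{jk}$ occur in no other sample, and changing them cannot increase the rank. So this sample vanishes on $V_{m-1}$ for every choice of its coefficients. It follows that $\mathcal G\delta_k=\{0\}$, and hence $\delta_k=0$, on $V_{m-1}$ for all $k\in I_{m-1}$.

Call a cluster *quiet* if all its increments vanish on $V_M$. The dimension of $V_m$ drops at most $K$ times, so at most $K$ of $I_0,\dots,I_{M-1}$ are not quiet. There are therefore three consecutive quiet clusters $I_{m-2},I_{m-1},I_m$ with $2\le m\le3K+2$, and a quiet cluster $I_{m'}$ with $3K+4\le m'<M$.

*Step 3: Conclusion.* Take a trajectory in $V_M$. For samples in $I_m$, the sum in (6) vanishes. On $I_m$, the output thus solves $\chi(\partial)y=0$ and vanishes at $n+1$ consecutive sampling times. Since $R$ is nonpathological, $y\equiv0$ there, and the trajectory is at an equilibrium in $\mathcal E$.

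Subtract this equilibrium, which changes neither samples nor increments. The main samples of $I_{m+2},\dots,I_{m'}$ now depend only on the increments in $I_{m+1},\dots,I_{m'-1}$. These increments vanish by Step 1. So the trajectory stays at the equilibrium throughout $I_{3K+3}$. ■

**Proposition 2.** For every $T_a$, there is a locally finite set $\mathcal R\subset(0,R^*)$ with the following property. For every $R\in(0,R^*)\setminus\mathcal R$, every $\Delta$, and every $\varepsilon>0$, some smooth kernel of bounded support with $\|w\|_{L^1}<\varepsilon$ makes the uniform sampler secure.

*Proof:* Fix $R_0<R^*$ and put $L:=(M+2)\beta$. From $(0,R_0]$, exclude the pathological ratios and the rationals whose numerator in lowest terms is less than $L$. The excluded ratios can accumulate only at zero.

For any remaining $R$, the lags in Lemma 3 are distinct. Indeed, $t_j-k=t_{j'}-k'$ gives $(j-j')R=k-k'$ with $|k-k'|<L$, which forces $j=j'$ and $k=k'$.

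Let $\mathcal D$ be the Fréchet space of smooth functions supported in $[0,2\beta]$. The map $\psi\mapsto(X_{jk})$ in (7) is continuous, linear, and onto. Hence the conclusion of Lemma 3 holds on an open dense subset of $\mathcal D$. The same is true for each translate of the window by a multiple of $\beta$. By Baire's theorem, arbitrarily small $\psi$ work for all translates at once. The resulting sampler is secure with window $L$.

Finally, cover $(0,R^*)$ by consecutive intervals whose right endpoints increase to $R^*$. On each interval, use the exclusions belonging to its right endpoint. ■

At rational ratios, the filter can be made finite-dimensional.

**Proposition 3.** If $R$ in Proposition 2 is rational, there are a rational kernel with $\|w\|_{L^1}<\varepsilon$ and constants $\gamma_1,L_0$ such that every trajectory from rest satisfies

$$
\|y(t)\|+\|\dot x(t)\|\le\gamma_1\max_{t_j\le t+L_0}\|\bar y[j]\|\qquad\text{for all }t. \tag{8}
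$$

*Proof:* Start with the sampler of Proposition 2, which satisfies (4). The jump of $\dot x$ at $k$ is $B\delta_k$. After enlarging $\gamma$ and $L_0$, the right side of (4) at $t=k$ therefore also bounds $\|\delta_k\|$.

Write $\psi(t)=\Psi(e^{-t})$ for $t\ge0$. The function $\Psi$ is smooth on $[0,1]$ and vanishes to all orders at both endpoints. Since $R$ is rational, the lags lie in a translate of a lattice. Choose a polynomial $\Psi_1$ within $\eta$ of $\Psi$ in $C^{n+1}[0,1]$ that agrees with $\Psi$ through order $n$ at $0$, at $1$, and at $e^{-\tau}$ for each lag $\tau\in(0,L_0]$. It is obtained by polynomial approximation followed by a small Hermite correction.

Set $\psi_1(t):=\Psi_1(e^{-t})$ for $t\ge0$ and $\psi_1(t):=0$ otherwise. Then $\psi_1\in C^n(\mathbb R)$, and the derivatives of $\psi_1-\psi$ through order $n+1$ are $O(\eta e^{-t})$. Hence $w_1:=\chi(\partial)\psi_1$ is a rational kernel, and $\|w_1-w\|_{L^1}=O(\eta)$.

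Its samples $\bar y_1[j]$ are given by (6) and (7), with the sum extended to all positive lags. The coefficients agree with those of $\bar y[j]$ at lags up to $L_0$. Put

$$
D(t):=\max_{k\le t}\|\delta_k\|,\qquad Q(t):=\max_{t_j\le t+L_0}\|\bar y_1[j]\|.
$$

For $t_j\le t+L_0$, we have $\|\bar y_1[j]-\bar y[j]\|\le c\eta D(t)$, where $c$ is independent of $\eta$ and $t$. Consequently $D\le\gamma(Q+c\eta D)$. If $\gamma c\eta\le1/2$, then $D\le2\gamma Q$, and (4) gives (8) with $\gamma_1=2\gamma$. ■

### C. Defense by Jitter

An ideal sampler has only one free parameter per sample, namely its time. Under the following condition, that is enough.

**Definition 3.** Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$, listed with multiplicity. The matrix $A$ is *nonresonant* if the sums $\sum_i m_i\lambda_i$ are pairwise distinct as $m$ ranges over the vectors in $\{0,\dots,q\}^n$ with at most $q$ nonzero entries. □

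This condition is generic and places no restriction on $B$ or $C$. It implies that the eigenvalues are simple and nonzero, and for $q=1$ it says nothing more.

In this subsection, $A$ is nonresonant and we work over $\mathbb C$. In modal coordinates, let $c_i$ be the columns of $C$ and $b_i$ the rows of $B$. Then $\mathcal G$ is spanned by the matrices $c_ib_i$. A subspace spanned by some of the $c_i$, possibly none, is called *modal*. For any subspace $Y\subset\mathbb C^q$, put $\mathcal U(Y):=\{u:\mathcal Gu\subset Y\}$. We have

$$
R^*\dim\mathcal U(Y)\le\dim Y. \tag{9}
$$

To see this, note that $f(U):=\dim\mathcal GU-R^*\dim U$ is submodular and invariant under conjugation. Thus $2f(U)\ge f(U+\bar U)+f(U\cap\bar U)\ge0$, because the last two subspaces are complexifications of real ones.

The next lemma is a form of the generic-rank formula of Anderson and Clements [14]. We include its proof.

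**Lemma 4.** Let $\Gamma(\theta)=\Gamma_0+\sum_e\theta_eg_er_e$, where the $g_e$ are columns and the $r_e$ are rows. There is a subspace $\mathcal Y$, spanned by some of the $g_e$, with the following property. If $\mathcal V:=\{v:\Gamma(\theta)v\in\mathcal Y\text{ for all }\theta\}$, then

$$
\ker\Gamma(\theta)\subset\mathcal V,\qquad \dim\ker\Gamma(\theta)=\dim\mathcal V-\dim\mathcal Y
$$

whenever $\Gamma(\theta)$ has maximal rank.

*Proof:* With one parameter, the generic rank is the smaller of $\operatorname{rank}[\Gamma_0\ \ g]$ and $\operatorname{rank}\begin{bmatrix}\Gamma_0\\ r\end{bmatrix}$. Indeed, the rank increases exactly when $g$ is outside the column space and $r$ is outside the row space of $\Gamma_0$. Apply this to each parameter in turn, over the field of rational functions of the others. The maximal rank is then

$$
\min_I\operatorname{rank}\begin{bmatrix}\Gamma_0&(g_e)_{e\in I}\\ (r_e)_{e\notin I}&0\end{bmatrix}.
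$$

For a minimizing $I$, put $\mathcal Y:=\operatorname{span}\{g_e:e\in I\}$ and

$$
\mathcal V_0:=\{v:\Gamma_0v\in\mathcal Y,\ r_ev=0\text{ for }e\notin I\}\subset\mathcal V.
$$

The displayed rank equals $\operatorname{codim}\mathcal V_0+\dim\mathcal Y$. At maximal rank, therefore,

$$
\dim\ker\Gamma(\theta)=\dim\mathcal V_0-\dim\mathcal Y\le\dim\mathcal V-\dim\mathcal Y\le\dim(\mathcal V\cap\ker\Gamma(\theta)).
$$

Equality holds throughout. ■

For modal $Y,Y'$ and $1\le r\le q$, let $Z_r(Y,Y')$ be the space of inputs $(a_0,\dots,a_{r-1})$ such that $a_0\in\mathcal U(Y)$ and the response from rest has $y(rT_a)\in Y'$. The following estimate charges a fraction $\tau$ of the first hold period to $Y$ and the remaining time to $Y'$.

**Lemma 5.** There is a locally finite set $\mathcal T\subset(0,\infty)$ such that, for $T_a\notin\mathcal T$,

$$
R^*\dim Z_r(Y,Y')\le\tau\dim Y+(r-\tau)\dim Y' \tag{10}
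$$

for all such $Y,Y',r$ and all $\tau\in[0,1]$ with $r-\tau\le R^*$.

*Proof:* With $\mu_i:=e^{\lambda_iT_a}$, the space $Z_r$ is the kernel of the map from $\mathcal U(Y)\times(\mathbb C^p)^{r-1}$ to $\mathbb C^q/Y'$ given by

$$
(a_k)\mapsto\sum_{i,k}\theta_{ik}c_ib_ia_k,\qquad \theta_{ik}=\mu_i^{r-1-k}(\mu_i-1)/\lambda_i.
$$

First regard the $\theta_{ik}$ as free, and take a nonzero minor of maximal size. Each $i$ contributes a matrix with range in the span of $c_i$. So the minor is affine in each vector $(\theta_{ik})_k$, and its total degree is at most $q$.

The polynomials $1,\theta_{i0},\dots,\theta_{i,r-1}$ in $\mu_i$ are linearly independent. Substitution therefore gives a nonzero polynomial in $\mu$, whose exponent vectors are among those in Definition 3. By nonresonance, it is a nonzero entire function of $T_a$. Let $\mathcal T$ consist of the positive zeros of these finitely many functions.

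For $T_a\notin\mathcal T$, Lemma 4 gives a subspace $W\supset Y'$ such that

$$
\dim Z_r=\dim(\mathcal U(Y)\cap\mathcal U(W))+(r-1)\dim\mathcal U(W)-(\dim W-\dim Y').
$$

By (9), $R^*$ times the first term is at most $\tau\dim Y+(1-\tau)\dim W$. Hence

$$
R^*\dim Z_r\le\tau\dim Y+(r-\tau)\dim W-R^*(\dim W-\dim Y').
$$

Since $r-\tau\le R^*$ and $\dim W\ge\dim Y'$, this implies (10). ■

Return to $T_a=1$, and consider sensing times whose gaps are at most $R_0<R^*$. Put $\kappa:=R_0/R^*<1$. Let $J_l=[k_l,k_l+1)$, $0\le l\le m$, be consecutive members of the sequence of hold intervals that contain samples. Let $N_l\ge1$ be the number of samples in $J_l$.

Given modal subspaces $Y_l$ of dimensions $d_l$, let $\mathcal A$ be the space of solutions on $[k_0,k_m+1)$ with $y(t)\in Y_l$ throughout $J_l$ for every $l$. Put $S:=\sum_lN_ld_l$.

**Lemma 6.** If (10) holds, the subspace $\mathcal A_0\subset\mathcal A$ defined by $x(k_0)=0$ satisfies

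$$
\dim\mathcal A_0\le\kappa S+(d_0+d_m)/R^*. \tag{11}
$$

*Proof:* Let the first and last samples in $J_l$ occur at $k_l+\sigma_l$ and $k_l+\tau_l$, and put $r_l:=k_{l+1}-k_l$. The bound on the gaps gives

$$
\tau_l-\sigma_l\le(N_l-1)R_0,\qquad r_l-\tau_l\le R_0-\sigma_{l+1}.
$$

In particular $r_l<R^*+1\le q+1$, so $r_l\le q$.

Suppose that an element of $\mathcal A_0$ has zero input before $k_l$. Then $y(k_l+t)=h(t)a_{k_l}$ on $J_l$, and so $a_{k_l}\in\mathcal U(Y_l)$. For $l<m$, its inputs $a_{k_l},\dots,a_{k_{l+1}-1}$ belong to $Z_{r_l}(Y_l,Y_{l+1})$. Filtering $\mathcal A_0$ by the first nonzero group of inputs, and using (9) and (10), we obtain

$$
R^*\dim\mathcal A_0\le\sum_{l<m}\big[\tau_ld_l+(R_0-\sigma_{l+1})d_{l+1}\big]+d_m.
$$

For $0<l<m$, the coefficient of $d_l$ is $\tau_l-\sigma_l+R_0\le N_lR_0$. At the two ends, it is at most $N_lR_0+1$. ■

**Proposition 4.** Let $A$ be nonresonant, $T_a\notin\mathcal T$, and $T_s<R^*T_a$. Let $0<2\varepsilon<\min\{T_s,R^*T_a-T_s\}$, and put

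$$
t_j=jT_s+\Delta+\varepsilon_j,
$$

where the $\varepsilon_j$ are independent and have densities on $(-\varepsilon,\varepsilon)$. Then the ideal sampler is almost surely secure, with a deterministic window $L$. The same holds if a sufficiently long finite list of independent $\varepsilon_j$ is repeated periodically.

*Proof:* With $T_a=1$, the gaps are at most $R_0:=T_s+2\varepsilon<R^*$. Let

$$
K_1:=\Big\lfloor\frac{n+2q/R^*}{1-\kappa}\Big\rfloor.
$$

Given $t$, take consecutive sampled hold intervals $J_0,\dots,J_m$, with $K_1+1$ of them before and $K_1+1$ after the hold interval containing $t$. They lie within $L:=(K_1+1)q+1$ of $t$ and contain a bounded number of samples. Let $\Gamma$ map the solutions on $[k_0,k_m+1)$ to these samples.

*Step 1: The rank is almost surely maximal.* Let $z_i(k)$ be the $i$th modal coordinate of $\dot x(k)$. For $0\le\tau<1$,

$$
y(k+\tau)=y(k)+\sum_i\varphi_i(\tau)c_iz_i(k),\qquad \varphi_i(\tau):=\frac{e^{\lambda_i\tau}-1}{\lambda_i}. \tag{12}
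$$

Once the hold interval of each sample is fixed, $\Gamma$ has the form in Lemma 4, with parameters $\theta_{ij}=\varphi_i(t_j-\lfloor t_j\rfloor)$. A minor is affine in each parameter. Its degree in the parameters of any one sample is at most $q$, since that sample occupies $q$ rows.

By nonresonance, the products $\prod_{i\in I}\varphi_i$ with $|I|\le q$ are linearly independent, being triangular combinations of distinct exponentials. So a nonzero minor remains a nonzero analytic function of the sensing times. These times have a joint density, also in the periodic case when the list is long enough. There are only countably many windows and assignments of samples to hold intervals. Almost surely, therefore, $\Gamma$ has maximal rank in every window.

*Step 2: Most sampled intervals have zero output.* Each column $g_e$ is supported in a single sample block. Hence Lemma 4 gives $\mathcal Y=\bigoplus_jY^{(j)}$ with modal $Y^{(j)}$. By (12), each element of $\mathcal V$ has its output in $Y^{(j)}$ throughout the hold interval of $t_j$.

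Among the samples of $J_l$, choose a subspace $Y^{(j)}$ of least dimension and call it $Y_l$. Then $\mathcal V\subset\mathcal A$ and $S\le\dim\mathcal Y$. Thus

$$
\ker\Gamma\subset\mathcal A,\qquad 0\le\dim\ker\Gamma\le\dim\mathcal A-S. \tag{13}
$$

By (11), $\dim\mathcal A\le n+\kappa S+2q/R^*$. It follows that $S\le K_1$. So there are intervals $J_l$ before $t$ and $J_{l'}$ after $t$ with $d_l=d_{l'}=0$.

*Step 3: Nothing is hidden between them.* Each element of $\mathcal A$ is at an equilibrium in $\mathcal E$ on $J_l$. Subtract this equilibrium and restrict to $[k_l,k_{l'}+1)$. By (11), applied to this shorter interval, the resulting linear map has rank at most $\kappa S'$, where $S':=\sum_{i=l}^{l'}N_id_i$.

Its kernel $\mathcal A'$ consists of solutions that stay at the equilibrium on $[k_l,k_{l'}+1)$. The map $\Gamma$ sends $\mathcal A'$ into a space of dimension $S-S'$. Hence

$$
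\dim\ker\Gamma\ge\dim\mathcal A-\kappa S'-(S-S')=\dim\mathcal A-S+(1-\kappa)S'.
$$

Comparison with (13) gives $S'=0$, and so $\mathcal A'=\mathcal A$. Every element of $\ker\Gamma$ therefore lies in $\mathcal E$ at time $t$. ■

### D. The Unmodified Sampler and the Main Theorem

For typical plants of sufficient order, zero-stealthy attacks can be excluded without a filter or jitter.

**Proposition 5.** Fix $T_a$, $\Delta$, a real ratio $R\le q/p$, and dimensions with $n\ge p+q-1$. For Lebesgue-almost every $(A,B,C)$, the ideal uniform sampler produces a nonzero sample within $qT_a$ of the start of every nonzero attack from rest.

*Proof:* We use the Karlin–Ziegler form of the Schoenberg–Whitney theorem [15, Ch. XIII]. It states that Hermite interpolation at nodes $\tau_1\le\dots\le\tau_N$ by the B-splines of order $n+1$ with knots $s_1\le\dots\le s_{N+n+1}$ is uniquely solvable if two conditions hold: $s_i<\tau_i<s_{i+n+1}$ for all $i$, and the knot and node multiplicities add up to at most $n+1$ at each point.

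Shift the starting time to zero, and let $N(m)$ count the samples in $(0,m]$. Let $\ell$ be the least positive integer with $qN(\ell)\ge p\ell$. Since $N(q)\ge p$, we have $\ell\le q$. It suffices to show that $(a_0,\dots,a_{\ell-1})$ is determined by the samples in $(0,\ell]$. This rank condition is analytic in $(A,B,C)$, and there are countably many starting times. So one example suffices.

Take the chain $\dot x_i=x_{i+1}$, with $x_{n+1}=0$. Add the inputs to its last $p$ equations and measure its first $q$ states. Then $x_1$ is a spline of order $n+1$ with knots $s_i=\lfloor(i-1)/p\rfloor$. On $[0,\ell]$, it lies in the span of the first $p\ell$ B-splines and determines the inputs. Since $q\le n-p+1$, each sample gives $x_1$ and its first $q-1$ derivatives.

For $i\le p\ell$, let $\tau_i$ be the $\lceil i/q\rceil$th positive sensing time, so that $\tau_i\le\ell$. If $\tau_i\le s_i=m$, then $1\le m<\ell$ and $qN(m)\ge i>pm$, contrary to the choice of $\ell$. Moreover,

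$$
\tau_i\le\lceil i/q\rceil R\le\frac{i+q-1}{p}<\frac{i+n-p+1}{p}\le s_{i+n+1}.
$$

The multiplicities add up to at most $p+q\le n+1$, so the quoted theorem applies. ■

The main results of this section are collected below.

**Theorem 1.** Under Assumption 1, the following hold.

(a) Every sampler satisfying (5) admits zero-stealthy attacks that are disruptive in the sense of Proposition 1.

(b) For every $T_a$, every offset, and every $R\in(0,R^*)$ outside a locally finite set, an arbitrarily small scalar kernel makes the uniform sampler secure. If $R$ is also rational, then (4) holds, and (8) is attained with a finite-dimensional filter.

(c) If $A$ is nonresonant and $T_a$ lies outside a locally finite set, then for every $R\in(0,R^*)$, arbitrarily small random jitter almost surely makes the ideal sampler secure. If $R$ is rational, the jitter can be chosen so that the sampler is periodic, and then (4) holds.

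In particular, the infimum of the average sensing rates of secure periodic samplers is exactly $1/(R^*T_a)$. Under the hypotheses of (c), the infimum over ideal periodic samplers is the same. □

**Remark 1.** The number $R^*$ is a fraction with numerator at most $q$ and denominator at most $p$. For a candidate $\beta_0/\alpha_0\le q/p$, form the space $\mathcal S$ as in Lemma 2. Then $R^*\ge\beta_0/\alpha_0$ holds exactly when $\dim\mathcal SV\ge\dim V$ for all $V$; for the converse direction, take $V=U^{\beta_0}$. This condition is decidable in deterministic polynomial time for rational data [11], [12]. Hence $R^*$ is computable in polynomial time. □

## IV. Examples

### A. Single-output and Sparse Plants

If $q=1$, then $R^*=1/p$. The two numerical examples of [4] have $q=1$, distinct nonzero poles, and $p=2$ and $p=3$, respectively. They are nonresonant, with $R^*=1/2$ and $R^*=1/3$.

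For the second plant, [4] observes that an attack designed for $R=0.4$ becomes visible when the true ratio is $0.4004$. By Proposition 1, an adversary who knows the true timing remains exactly stealthy at every real $R>1/3$. By Proposition 4, jitter secures every $R<1/3$ when $T_a\notin\mathcal T$.

Suppose next that each nonzero entry of $G(s)$ has a pole shared by no other entry. Then $\mathcal G$ consists of all matrices with the sparsity pattern of $G$, and

$$
R^*=\min_{\emptyset\ne I\subset\{1,\dots,p\}}\frac{\#\{\text{sensors affected by the actuators in }I\}}{|I|}.
$$

Two actuators that affect only one common sensor force $R^*\le1/2$, however many other sensors there are. Thus the count $R>q/p$ can miss vulnerable systems by an arbitrarily large factor.

### B. An Exceptional Ratio: $R^*=1$ with $R=1/2$

Let the inputs lie in $\Lambda^2\mathbb R^5$ and the outputs in $\Lambda^3\mathbb R^5$, so that $p=q=10$. Take a minimal realization of

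$$
G(s)u=g(s)\wedge u,\qquad g(s)=\Big(\frac1{s+1},\dots,\frac1{s+5}\Big).
$$

By submodularity, the minimizers in (1) are closed under sums. The largest one is invariant under $GL_5(\mathbb R)$, which acts irreducibly on $\Lambda^2\mathbb R^5$. Hence $R^*=1$.

At $R=1/2$, the samples form two streams. For any scalar kernel, their $z$-transforms are $g_1(z)\wedge a(z)$ and $g_2(z)\wedge a(z)$ with rational vectors $g_1,g_2$. Both vanish if $a(z)$ is a decomposable bivector whose plane contains $g_1$ and $g_2$. Clearing denominators gives a zero-stealthy attack. So the exceptional set in Theorem 1(b) cannot be omitted.

### C. A Resonant Plant: $R^*=(m+1)/2$

Let $m\ge4$, let the state be a symmetric $m\times m$ matrix $\Xi$, and consider

$$
\dot\Xi=\Omega\Xi+\Xi\Omega+a\mathbf 1^T+\mathbf 1a^T,\qquad y=\Xi.
$$

Here $\Omega=\operatorname{diag}(\omega_i)$ is negative definite, and the poles $\omega_i+\omega_j$, $i\le j$, are distinct. They are resonant, since $2\omega_1+2\omega_2=2(\omega_1+\omega_2)$.

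The dimension of $\mathcal GU$ is the number of pairs $i\le j$ for which $u_i+u_j$ is not identically zero on $U$. The largest minimizer in (1) is invariant under permutations, so it is $\operatorname{span}\{\mathbf 1\}$, $\mathbf 1^\perp$, or $\mathbb R^m$. Each of these excites all pairs. Therefore $R^*=(m+1)/2$.

On the other hand, the two inputs $a_k=e^{-\Omega T_a}\mathbf 1$ and $a_{k+1}=-e^{\Omega T_a}\mathbf 1$ take $\Xi$ from zero back to zero, as an entrywise computation shows. An ideal sampler with average rate below $1/(2T_a)$ leaves infinitely many such pairs of hold intervals unsampled. No choice of sensing times helps in that case.

So nonresonance cannot be omitted from Theorem 1(c). For this plant, the arbitrarily small filter of Theorem 1(b) lowers the infimum of secure sensing rates by a factor of at least $(m+1)/4$.

## V. Concluding Remark and Future Works

The input redundancy of [4], once measured on subspaces as in (1), is the only obstruction to lowering the sensing rate of a sampler with a scalar prefilter. For nonresonant plants and nonexceptional actuation periods, the same is true of ideal samplers. Random sampling, as suggested in [4], then gives protection without being secret, provided that the rate is above the critical one.

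Three questions remain. First, we have not shown that the ideal uniform sampler, with no jitter at all, reaches $R^*$ for every nonresonant plant. Proposition 5 covers only almost every plant with $n\ge p+q-1$, and only attacks from rest. Second, our bounds for positive detection thresholds require periodic samplers. At irrational ratios we prove exact security, but no uniform constant $\gamma$. Third, $\gamma$ may be large when the perturbation is small or when $R$ is close to $R^*$. Its optimal size would quantify the trade-off between sensing rate and tolerance to noise.

## References

[1] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[2] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, "A secure control framework for resource-limited adversaries," *Automatica*, vol. 51, 2015.

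[3] H. Shim, J. Back, Y. Eun, G. Park, and J. Kim, "Zero-dynamics attack, variations, and countermeasures," arXiv:2101.00556.

[4] J. Kim, G. Park, H. Shim, and Y. Eun, "A zero-stealthy attack for sampled-data control systems via input redundancy," arXiv:1801.03609.

[5] M. Naghnaeian, N. Hirzallah, and P. G. Voulgaris, "Dual rate control for security in cyber-physical systems," arXiv:1504.07586.

[6] M. Zamani, G. Bottegal, and B. D. O. Anderson, "On the zero-freeness of tall multirate linear systems," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[7] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling," arXiv:1308.6107.

[8] K. Gröchenig and I. Shafkulovska, "Sampling theorems with derivatives in shift-invariant spaces generated by periodic exponential B-splines," arXiv:2311.08352.

[9] Y. Belov, A. Kulikov, and Y. Lyubarskii, "Gabor frames for rational functions," *Invent. Math.*, vol. 231, 2023.

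[10] R. Venkataramani and Y. Bresler, "Multiple-input multiple-output sampling: Necessary density conditions," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[11] G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam, "Constructive non-commutative rank computation is in deterministic polynomial time," *Comput. Complexity*, vol. 27, 2018; arXiv:1512.03531.

[12] A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson, "A deterministic polynomial time algorithm for non-commutative rational identity testing," in *Proc. FOCS*, 2016.

[13] H. Derksen and V. Makam, "Polynomial degree bounds for matrix semi-invariants," *Adv. Math.*, vol. 310, 2017.

[14] B. D. O. Anderson and D. J. Clements, "Algebraic characterization of fixed modes in decentralized control," *Automatica*, vol. 17, 1981.

[15] C. de Boor, *A Practical Guide to Splines*, rev. ed. Springer, 2001.
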